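# Finite Distinguishability of Erasing Pattern Languages over Three Letters Is $\Sigma^0_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern is finitely distinguishable if finitely many labelled strings single out its language among all erasing pattern languages. Bayeh, Gao and Zilles (2017) showed that this property is decidable in polynomial time when the alphabet has one letter or at least four, and asked about the remaining sizes. We settle the case of three letters: the property is undecidable, and it is complete for the level $\Sigma^0_2$ of the arithmetical hierarchy. This holds already for patterns with four occurrences of constants. Consequently, the strings needed to teach a finitely distinguishable ternary pattern obey no computable length bound, even relative to the halting problem.

**Keywords:** pattern languages, teaching dimension, undecidability, arithmetical hierarchy

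## 1. Introduction

A *pattern* is a string of constants and variables. It describes the strings that arise when each variable is replaced, at all of its occurrences, by one string of constants. Patterns were introduced into learning theory by Angluin (1980). We use the *erasing* version of Shinohara (1982), in which a variable may be replaced by the empty string.

In teacher-directed learning (Goldman and Kearns, 1995; Shinohara and Miyano, 1991), a teacher chooses labelled strings that fit the target language and no other language of the class. A pattern is *finitely distinguishable* if finitely many such strings suffice within the class of all pattern languages.

The closest earlier work is that of Bayeh et al. (2017). Their main result, Theorem 3, decides finite distinguishability in polynomial time for alphabets of size 1 or at least 4, and for constant-free patterns over every alphabet. For sizes 2 and 3 they give necessary conditions, sufficient conditions and examples, and they pose decidability as an open problem. Gao (2019) studied teaching sets for simple block-regular patterns and for classes of bounded variable frequency. Beros et al. (2016) placed teaching problems in the arithmetical hierarchy when the language family is part of the input. To our knowledge, the problem for ternary patterns has remained open.

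This paper proves the following. (i) Over three letters, finite distinguishability is undecidable. (ii) It is in fact $\Sigma^0_2$-complete, even for patterns whose constants spell $aaab$, so an oracle for the halting problem does not decide it. (iii) No function computable from that oracle bounds the length of the strings that a teacher needs. The binary alphabet is not treated here.

Several ingredients come from earlier work. Describing invalid computations of counter machines by patterns goes back to the work on inclusion by Jiang et al. (1995) and Freydenberger and Reidenbach (2010). Freydenberger (2013) used invalid computations to study cofiniteness of regular expressions with variables. Variables that are forced to behave as constants also appear in the work of Ochem (2026) on avoidability. From Bayeh et al. (2017) we take the insertion of frequently repeated variables (their Theorem 6) and a gadget from their Example 2, which adapts an example of Jain et al. (2010).

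The main new step is Proposition 6. A competing pattern may be arbitrarily long, and it may use separate variables for every positive example. We show that finitely many examples nevertheless force it to reproduce the essential substitutions of our target pattern.

## 2. Preliminaries

Throughout, $\Sigma=\{a,b,c\}$, and $\Pi^3$ is the class of all patterns over $\Sigma$. A *substitution* $h$ is a morphism into $\Sigma^*$ that fixes the constants, and $L(\pi)$ is the set of all $h(\pi)$. A variable $x$ is *erased* by $h$ if $h(x)=\varepsilon$, and *active* otherwise. When we define a substitution, all variables not mentioned are erased. Erasing every variable of $\pi$ gives $\pi(\varepsilon)$. A variable is *free* if it occurs exactly once.

Call a pattern $\tau$ *$\lambda$-close* to $\pi$ if $L(\tau)$ and $L(\pi)$ contain the same strings of length at most $\lambda$. Since $\Sigma$ is finite, $\pi$ is finitely distinguishable, written $\mathrm{TD}(\pi,\Pi^3)<\infty$, iff

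$$\text{for some }\lambda,\text{ every }\tau\in\Pi^3\text{ that is }\lambda\text{-close to }\pi\text{ satisfies }L(\tau)=L(\pi). \tag{1}$$

A string $W\in\{b,c\}^*$ has a unique form $b^{n_0}cb^{n_1}c\cdots cb^{n_j}$. We call $b^{n_i}$ its *run $i$*. Runs may be empty, and runs $1,\dots,j-1$ are *inner*. The number of $c$'s in $W$ is $|W|_c$.

Let $A_d$ be the $d$-th recursively enumerable set. We use three classical results.

- The set $\{d: A_d\text{ is finite}\}$ is $\Sigma^0_2$-complete under many-one reductions (Soare, 1987).
- From $d$ one can compute a deterministic two-counter machine that halts from counter values $(2^x,0)$ iff $x\in A_d$ (Minsky, 1967).
- Every Presburger-definable subset of $\mathbb N_0^2$ is effectively a finite union of linear sets $\{\mathbf o+\sum_i\alpha_i\mathbf p_i:\alpha_i\in\mathbb N_0\}$ (Ginsburg and Spanier, 1966).

## 3. Ternary Pattern Languages with Finite Teaching Dimension

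**Theorem 1** *The set $\{\pi\in\Pi^3:\mathrm{TD}(\pi,\Pi^3)<\infty\}$ is $\Sigma^0_2$-complete under many-one reductions. This remains true under the restriction $\pi(\varepsilon)=aaab$.*

We shall construct from $d$ a pattern $\pi$ that is finitely distinguishable iff $A_d$ is finite. The first step is to describe computations by finitely many patterns.

A *rule* is a pattern whose only constant is $c$. Each rule is designated as a *prefix rule*, an *inner rule* or a *suffix rule*. A *violation* in $W$ is a factorisation $W=W'UW''$ with $U\in L(\rho)$ for some rule $\rho$, where $W'=\varepsilon$ if $\rho$ is a prefix rule and $W''=\varepsilon$ if $\rho$ is a suffix rule. The following lemma is proved in Appendix A.

**Lemma 2** *From $d$ one can compute a number $E$ and a finite set of rules, one of them longer than $E$, such that the following hold for some $V\subseteq\{b,c\}^*$.*

1. *$V$ is finite iff $A_d$ is finite. All runs of strings in $V$ have length between $1$ and $E$.*
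2. *No $W\in V$ begins or ends with a nonempty square, or has a nonempty prefix $u$ such that $u^{E+1}$ is a substring of $W$.*
3. *Deleting $c$ from a prefix rule or a suffix rule leaves a product of powers of variables, all with exponent at least 2.*
4. *No $W\in V$ has a violation.*
5. *For all $B$ and $\Lambda$, every sufficiently long $W\in\{b,c\}^*\setminus V$ without the substring $b^B$ has a violation with $|W'|\ge\Lambda$ or $|W''|\ge\Lambda$.*

### 3.1. The target pattern

**Selectors and slots.** Take one copy of each prefix rule, one of each suffix rule and two of each inner rule, all on disjoint sets of variables. In each copy, replace $c$ by a new variable, the *selector* of that copy. Concatenate the copies into four strings $\mathit{Pre},\mathit{In}',\mathit{In}'',\mathit{Suf}$, where $\mathit{In}'$ and $\mathit{In}''$ each contain one copy of every inner rule. Add one more selector $y_*$, and let $Y$ be the concatenation of all selectors.

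For a number $t\ge13$ to be fixed below, form the $2t$ *slots*

$$Yf_{1,i}Yf_{2,i}\cdots Yf_{12,i}Y\quad\text{and}\quad Yf_{1,i+1}Yf_{2,i+2}\cdots Yf_{12,i+12}Y\qquad(i\in\mathbb Z/t\mathbb Z),$$

and list them as $S_1,\dots,S_{2t}$. Each $f_{j,i}$ occurs in exactly two slots, and no two of these variables occur in the same pair of slots.

**Groups.** Consider the string

$$e\,e\ \mathit{Pre}\ x_1\,(gF_Ng)\,x_2\ \mathit{In}'\ x_3S_1x_4S_2\cdots S_{2t}x_{2t+3}\ \mathit{In}''\ x_{2t+4}\ \mathit{Suf},$$

where $e,g$ and the $x_j$ are new variables and $F_N$ is a block defined below. Cut it into *groups* $G_1,\dots,G_J$: the string $gF_Ng$ is one group, each slot is one group, and each remaining symbol is one group.

Call $e$, the $x_j$, the $f_{j,i}$ and the original variables of the rule copies *plain*. Let $\mu$ be the largest number of occurrences of a plain variable. Neither $\mu$ nor $J-4t$ depends on $t$, so we can fix $t$ with

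$$t>\mu\quad\text{and}\quad 26t>6J+10. \tag{2}$$

Put $N=2J+1$.

**Cells.** With new variables $q,r_1,r_2$, form

$$gggg\ \prod_{i=0}^{N-1}\bigl(F_i\,g\,r_1r_2\,g\bigr)\ \ q^{J+1}\ G_1\,q\,G_2\,q\cdots G_J\,q\ q .$$

Cut this string into *cells* $C_1,\dots,C_\nu$: each $F_i$ with $0\le i\le N$ is one cell, $q^{J+1}$ is one cell, and each remaining symbol is one cell. With a new variable $m$, put

$$Q=m^{2^\nu}C_1\,m^{2^{\nu-1}}C_2\cdots m^{2}\,C_\nu\,m .$$

**Fillers.** Let $P=2^{\nu+2}$, so that $P>E$ and $P\ge2N$. We now define blocks $F_0,\dots,F_{N+3}$ of new variables, called *fillers*. For $0\le i<N$ and $0\le j\le N+3$:

- put the piece $z_i^P$ into $F_i$;
- put the piece $z_{ij}$ into $F_i$ and the piece $z_{ij}^P$ into $F_j$.

Each block is the concatenation of its pieces in any order. The fillers $z_{ij}$ with $j>N$ are *outer*, and the others are *inner*.

**The pattern.** Call $g,q,r_1,r_2$ and the selectors *marked*. The variables $r_2$ and $y_*$ have weight $\kappa=2$, and every other marked variable has weight $\kappa=1$. Their numbers of occurrences in $Q$ are as follows.

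| Variable | $r_1$, $r_2$ | $q$ | $g$ | selector |
|---|---|---|---|---|
| Occurrences | $N$ | $N+1$ | $2N+6$ | at least $26t>3N+7$ |

Using further new variables, put

$$D_j=u_js_{j1}s_{j2}u_j'\quad(j=1,2,3),\qquad \Omega=o_3^3\,o_4^4\,o_5^5\ \prod_{j=1}^3s_{j1}s_{j2}^2\prod_{y\text{ marked}}y^{\kappa(y)},$$

and finally

$$\pi=mF_{N+1}D_1\ \ a\ \ Q\ \ a\ \ F_{N+2}D_2\ \ a\ \ \Omega\ \ b\ \ F_{N+3}D_3 .$$

For $W\in\{b,c\}^*$ and $k\in\{1,2\}$, write $[W]_k=aWaac^kb$. In $[W]_k$ and in $b[W]_k$, the constants of $\pi$ can be placed in only one way. This gives the following observation.

**Observation 3** *Let $h(\pi)=[W]_k$ or $h(\pi)=b[W]_k$. Then $h(Q)=W$, the outer fillers are erased, and $h(m)\in\{\varepsilon,b\}$, with $h(m)=\varepsilon$ in the first case. The marked variables are mapped to powers of $c$, and $\sum_{y\text{ marked}}\kappa(y)|h(y)|=k$. In particular, $|W|_c\ge N$.*

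Indeed, the $o_j$ occur too often in $\Omega$ to be active, and each $s_{jk}$ occurs both in $\Omega$ and in a block whose image contains no $c$.

**Lemma 4** *If $W\in V$, then $[W]_1\notin L(\pi)$.*

**Proof** Suppose $h(\pi)=[W]_1$. Then $m$ is erased and exactly one marked variable $y$ is active, with $h(y)=c$.

Suppose that some variable occurring before the first $e$ in $Q$ is active, and take the leftmost one. If it is marked, then $W$ begins with $c$, contrary to Lemma 2(1). If it is a filler, then its image is a prefix of $W$ whose $P$-th power occurs in $W$, contrary to Lemma 2(2). So this part of $Q$ is erased, and $y$ is the selector of a copy of some rule $\rho$.

The image of that copy is a substring of $W$ in $L(\rho)$. If $\rho$ is a prefix rule, Lemma 2(3) shows that the part of $W$ before this substring is a product of powers with exponent at least 2. It is therefore empty by Lemma 2(2). The same argument applies after the substring if $\rho$ is a suffix rule. Thus $W$ has a violation, contrary to Lemma 2(4). ∎

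### 3.2. Proof of the main theorem

Call a string *easy* if it has a factorisation $w_1\,a\,w'\,a\,w_2\,a\,c^kb\,w_3$ in which $k\notin\{1,2\}$ or $c$ occurs in $w_1w_2w_3$. A *core string* is one of the form

$$b^{p_1}\,a\,W\,a\,b^{p_2}\,a\,c^k\,b\,b^{p_3}a^l\qquad(W\in\{b,c\}^*,\ k\in\{1,2\}). \tag{3}$$

Below, "sufficiently close" means $\lambda$-close to $\pi$ for a suitable $\lambda$ that depends only on $\pi$. The next lemma is proved in Appendix B.

**Lemma 5** *Every sufficiently close $\tau$ has the form $\tau_1\,a\,\tau_Q\,a\,\tau_2\,a\,\tau_\Omega\,b\,\tau_3$, where the five blocks consist of variables, and each of $\tau_1,\tau_Q,\tau_2,\tau_3$ contains a free variable. The language $L(\tau)$ contains all easy strings. Every other string in $L(\tau)$ is a core string with $|W|_c\ge N$.*

We single out two types of substitution with images in $\{b,c\}^*$.

- **Type I.** One selector is mapped to $c$, and all other active variables are plain.
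- **Type II.** One of $r_1,r_2$ is mapped to $c$, the inner fillers are mapped to powers of $b$, and no other variable is active except possibly $x_1$ and $x_2$.

The next two statements are proved in Section 4 and Appendix C, respectively.

**Proposition 6** *If $\tau$ is sufficiently close, then $h(\pi)\in L(\tau)$ for every $h$ of Type I or II.*

**Lemma 7** *If $V$ is finite, there is a number $\lambda_1$ with the following property. Whenever $|W|\ge\lambda_1$, $|W|_c\ge N$ and $k\in\{1,2\}$, one has $[W]_k=h(\pi)$ for some $h$ of Type I or II.*

**Proof of Theorem 1** Membership in a pattern language is decidable, so (1) is a $\Sigma^0_2$ condition. The pattern $\pi$ is computable from $d$, and $\pi(\varepsilon)=aaab$. By Lemma 2(1), it remains to show that $\pi$ is finitely distinguishable iff $V$ is finite.

*Case (i): $V$ is infinite.* Given $\lambda$, choose $W\in V$ in which both $b$ and $c$ occur more than $\lambda$ times. This is possible by Lemma 2(1). Write $W$ with new variables $\beta,\gamma$ in place of $b,c$. Insert the result into $\pi$ just before $Q$, and insert $\gamma$ just before $\Omega$.

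The resulting pattern $\tau$ is $\lambda$-close to $\pi$, since activating $\beta$ or $\gamma$ produces a string longer than $\lambda$. By Lemma 4, $[W]_1\in L(\tau)\setminus L(\pi)$. Hence (1) fails.

*Case (ii): $V$ is finite.* Take $\lambda_1$ from Lemma 7. Choose $\lambda$ large enough for Lemma 5 and Proposition 6, and at least the length of every string (3) with $|W|<\lambda_1$, all $p_j\le P\lambda_1$, and $l\le1$.

Let $\tau$ and $\tau'$ both be $\lambda$-close to $\pi$, and let $w\in L(\tau')$. We show that $w\in L(\tau)$. This proves (1), because $\pi$ is $\lambda$-close to itself. By Lemma 5, we may assume that $w$ has the form (3) with $|W|_c\ge N$.

If $|W|\ge\lambda_1$, then $[W]_k\in L(\tau)$ by Lemma 7 and Proposition 6. A substitution witnessing this erases $\tau_1,\tau_2,\tau_3$. The free variables of these blocks can then supply the rest of $w$.

Now let $|W|<\lambda_1$. Obtain $\bar w$ from $w$ by replacing each $p_j$ with $\bar p_j=\min(p_j,P\lambda_1)$ and $l$ with $0$. We claim that $\bar w\in L(\pi)$.

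- Suppose $\bar p_j=p_j$ for all $j$. Take a substitution witnessing $w\in L(\tau')$ and delete all $a$'s from the images of variables. This gives $\bar w\in L(\tau')$, and closeness gives $\bar w\in L(\pi)$.
- Otherwise $\bar p_j=P\lambda_1$ for some $j$. Map $r_k$ to $c$, map $z_{i,N+j}$ to run $i$ of $W$ for each $i<N$, and map $x_1$ to the part of $W$ after its $N$-th $c$. The image of $F_{N+j}$ has length at most $P\lambda_1$, so $u_1,u_2,u_3$ can supply the remaining $b$'s.

As $\pi$ ends with a free variable, $\bar wa\in L(\pi)$. Hence $\bar wa=h(\tau)$ for some $h$. The final $a$ is the only $a$ produced by a variable, so that variable is free. In its image, replace this $a$ by $b^{p_3-\bar p_3}a^l$. For $j=1,2$, append $b^{p_j-\bar p_j}$ to the image of a free variable of $\tau_j$. The new substitution maps $\tau$ to $w$. ∎

**Corollary 8** *There is no function $f$, computable with an oracle for the halting problem, such that every finitely distinguishable $\pi\in\Pi^3$ has a teaching set whose strings have length at most $f(|\pi|)$.*

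**Proof** Given such an $f$, it would suffice to test (1) with $\lambda=f(|\pi|)$. For fixed $\lambda$ this is a $\Pi^0_1$ condition. The halting oracle would therefore decide a $\Sigma^0_2$-complete set, which is impossible. ∎

## 4. Patterns That Agree with the Target on Short Strings

This section proves Proposition 6. The idea is to use the occurrences of $m$ as a scale on which the positions of the other variables can be measured.

The *site* of a cell, and of each symbol in it, is the number of $m$'s before it in $Q$. Distinct cells have distinct sites. Let $\mathrm{st}(z)$ be the multiset of sites of a variable $z$, and let $\Delta\ge2^\nu$ be the site of the cell $q^{J+1}$. All sites of $r_1,r_2$ are below $\Delta$, and all sites of plain variables are above $\Delta$. In a string over $\{b,c\}$, the site of an occurrence of $c$ is the number of $b$'s before it.

Let $Q[y,z]$ be the image of $Q$ under $y\mapsto c$, $z\mapsto b$. Call $g$ and the selectors *reference variables*.

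**Lemma 9** *Let $y$ be a reference variable. Let $W$ arise from $Q[y,m]$ by inserting letters $c$, and let $I$ be the multiset of their sites.*

1. *If $|I|\le\mu$ and $b[W]_{\kappa(y)}\in L(\pi)$, then $I$ is a sum, with repetitions allowed, of multisets $\mathrm{st}(z)$ with $z$ plain.*
2. *If $y=g$, $|I|=N+1$, fewer than $N$ elements of $I$ are below $\Delta$, and $b[W]_2\in L(\pi)$, then $I=\mathrm{st}(q)$.*

**Proof** Let $h$ witness the membership, and apply Observation 3. All fillers are erased because $|W|<P$. If $m$ is active, it produces all the $b$'s of $W$. In that case the image of each cell consists of the $c$'s of $W$ at the site of that cell.

*Proof of (1).* Suppose that $m$ is erased. If one of $g,q,r_1,r_2$ were active, $W$ would begin with $c^{J+1}$. But $W$ begins with at most $\mu<J$ letters $c$. So a selector is active, and $h(Y)$ is a nonempty power of $c$.

Each occurrence of a variable $f_{j,i}$ then marks the beginning of a different run of $W$. The length of that run is determined by $h(f_{j,i})$. Hence at least $24t$ runs of $W$ share their length with another run.

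On the other hand, the runs of $Q[y,m]$ have pairwise different lengths, as these lengths are sums of disjoint nonempty sets of powers of 2. All but at most $2\mu$ runs of $W$ are unbroken runs of $Q[y,m]$. So at most $4\mu$ runs of $W$ share their length with another run, which contradicts (2).

Thus $m$ is active. The cells occupied by $y$ have nonempty images, so $y$ is active. By the weight equation of Observation 3, $h(y)=c$ and all other marked variables are erased. The inserted letters are therefore exactly those produced by plain variables.

*Proof of (2).* Here $|W|_c=3N+7$, so all selectors are erased. Suppose that $m$ is erased. Either one of $g,r_1,r_2$ is active, or $h(q)=cc$. In both cases $W$ begins with $c^N$. Then $N$ elements of $I$ are zero, contrary to the hypothesis.

Thus $m$ is active, and hence so is $g$. The image $h(g)=cc$ would require $2N+6$ inserted letters. So $h(g)=c$, and either $h(r_1)=c$ or $h(q)=c$. The first alternative puts $N$ elements of $I$ below $\Delta$. The second accounts for all $N+1$ inserted letters. ∎

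**Proof of Proposition 6** Let $\tau$ be sufficiently close, with blocks as in Lemma 5. Every string that we transfer below between $L(\pi)$ and $L(\tau)$ by closeness has length bounded in terms of $\pi$ alone.

A *test* is a pair $\theta=(y,z)$ of one of three kinds:

- $(y,m)$, with $y$ a reference variable;
- $(q,z)$, with $z$ plain;
- $(r_k,z)$, with $k\in\{1,2\}$ and $z$ an inner filler.

The image of $\pi$ under $y\mapsto c$, $z\mapsto b$ is $[Q[y,z]]_{\kappa(y)}$, preceded by $b$ if $z=m$. By closeness, this string equals $h_\theta(\tau)$ for some substitution $h_\theta$.

We combine these substitutions into one morphism. For each test take new variables $\beta_\theta,\gamma_\theta$. For a variable $v$ of $\tau$, let $\varphi(v)$ be the concatenation, over all tests in a fixed order, of the strings $h_\theta(v)$ written with $\beta_\theta,\gamma_\theta$ in place of $b,c$. Let $\varphi$ fix the constants, and put $\widehat Q=\varphi(\tau_Q)$. Since $L(\varphi(\tau))\subseteq L(\tau)$, two facts follow.

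**(A)** For $\theta=(y,z)$, the image of $\widehat Q$ under $\gamma_\theta\mapsto c$, $\beta_\theta\mapsto b$ is $Q[y,z]$.

**(B)** Let $\psi$ map some of the $\gamma_{(y,z)}$ to $c$, where the weights $\kappa(y)$ of these tests sum to $k\in\{1,2\}$, and erase the other $\gamma$'s. Let it map the $\beta_{(y,z)}$ with $z\ne m$ into $\{b,c\}^*$. If every $\beta_{(y,m)}$ is erased, then $[\psi(\widehat Q)]_k\in L(\tau)$. If one $\beta_{(y,m)}$ is mapped to $b$ and the others are erased, then $b[\psi(\widehat Q)]_k\in L(\tau)$.

For a reference variable $y$, abbreviate $\beta_{(y,m)},\gamma_{(y,m)}$ to $\beta_y,\gamma_y$. For plain $z$, abbreviate $\beta_{(q,z)},\gamma_{(q,z)}$ to $\beta_z,\gamma_z$. The *$y$-site* of a position in $\widehat Q$ is the number of $\beta_y$'s before it. By (A), the $y$-sites of $\gamma_y$ form the multiset $\mathrm{st}(y)$.

In Claims 1–4, $y$ is any reference variable and $z$ is any plain variable.

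**Claim 1.** *The $y$-sites of $\beta_z$ form a sum of multisets $\mathrm{st}(z')$ with $z'$ plain. In particular, they exceed $\Delta$.*

Apply (B) with $\gamma_y\mapsto c$, $\beta_y\mapsto b$, $\beta_z\mapsto c$. Then use closeness and Lemma 9(1).

**Claim 2.** *The $g$-sites of $\gamma_z$ are $\mathrm{st}(q)$.*

Every group is preceded in $Q$ by at most $N-1$ occurrences of $q$. So, by (A), the first $\beta_z$ precedes the $N$-th $\gamma_z$. By Claim 1, fewer than $N$ of the $g$-sites of $\gamma_z$ are below $\Delta$. Apply (B) with $\gamma_g,\gamma_z\mapsto c$ and $\beta_g\mapsto b$. Then use closeness and Lemma 9(2).

**Claim 3.** *If the $y$-sites of $\gamma_z$ are $\mathrm{st}(q)$, then the $y$-sites of $\beta_z$ are $\mathrm{st}(z)$.*

No plain variable shares a site with $q$. The sum in Claim 1 therefore determines how many $\beta_z$'s lie between any two consecutive $\gamma_z$'s. By (A), this is the number of $z$'s in the corresponding group. So each $z'$ in the sum occurs only in groups that contain $z$.

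If those groups are single symbols, then $z'=z$. If they are two slots, then again $z'=z$, since a pair of slots shares at most one plain variable. Counting occurrences shows that $\mathrm{st}(z)$ appears exactly once in the sum.

**Claim 4.** *The $y$-sites of $\beta_z$ are $\mathrm{st}(z)$.*

For $y=g$ this follows from Claims 2 and 3. In particular, comparing $g$-sites shows that the first $\beta_e$ precedes the $(J+2)$-th $\gamma_z$.

Now let $y$ be arbitrary, and let $W$ be the image of $\widehat Q$ under $\gamma_z\mapsto c$, $\beta_y\mapsto b$. It has $N+1$ letters $c$ and $2^{\nu+1}-1$ letters $b$. By Claim 1 applied to $e$, its $(J+2)$-th $c$ has a site above $\Delta$. By (B) and closeness, $b[W]_1=h(\pi)$ for some $h$. All fillers are erased because $|W|<P$, and the active marked variable is $r_1$ or $q$.

If it is $r_1$, then $r_1$ produces the first $N\ge J+2$ letters $c$. Their sites are below $\Delta$ whether or not $m$ is active, a contradiction. So $q$ produces all the $c$'s.

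If $m$ were erased, all $b$'s before the $(J+2)$-th $c$ would come from the first occurrence of $e$. There are more than $2^\nu$ of them, so the two occurrences of $e$ would produce more $b$'s than $W$ contains. Hence $m$ is active and $W=Q[q,m]$. Claim 3 now applies.

For the last claim, note that each $F_i$ with $0\le i\le N$ lies between two consecutive $g$'s of $Q$. Let $\widehat F_i$ be the part of $\widehat Q$ between the corresponding two $\gamma_g$'s.

**Claim 5.** *Let $\theta=(r_k,z)$ with $z$ an inner filler. The $g$-sites of $\gamma_\theta$ are $\mathrm{st}(r_k)$. The variable $\beta_\theta$ occurs in each $\widehat F_i$ as often as $z$ occurs in $F_i$, and it occurs nowhere else in $\widehat Q$.*

Let $W$ be the image of $\widehat Q$ under $\gamma_g\mapsto c$ and $\beta_g,\beta_\theta\mapsto b$. By (B) and closeness, $b[W]_1=h(\pi)$ for some $h$. The string $W$ has $2N+6<P$ letters $c$ and fewer than $2P$ letters $b$. So all selectors are erased, and at most one filler $z'$ is active, with image $b$.

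Runs 1, 2 and 3 of $W$ each have length at least $2^{\nu-3}$. If $q$ were active, these runs would be empty. If $r_1$ were active, they would come from $F_1,F_2,F_3$ and from $m$'s after the fourth cell. There are fewer than $2^{\nu-3}$ such $m$'s, and $z'$ occurs in at most two of the three blocks, so one run would be too short. Hence $g$ is active and produces all the $c$'s. Only $m$ occurs between the first two $g$'s, so $m$ is active too.

Now compare $W$ with $Q[g,m]$ run by run. This shows three things:

- $\beta_\theta$ occurs in $\widehat F_i$ as often as $z'$ occurs in $F_i$, for $0\le i\le N$;
- these numbers are all zero if no filler is active;
- before the $(2N+4)$-th $\gamma_g$, there is no $\beta_\theta$ outside the parts $\widehat F_i$.

In particular, some $\beta_g$ precedes the first $\beta_\theta$. By (A), the first $\beta_\theta$ precedes the $N$-th $\gamma_\theta$. So the image $W_0$ of $\widehat Q$ under $\gamma_\theta\mapsto c$, $\beta_g\mapsto b$ does not begin with $c^N$.

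By (B) and closeness, $b[W_0]_k\in L(\pi)$. Since $|W_0|_c=N$, a witnessing substitution produces all $c$'s by $r_k$. Since $|W_0|<P$, it erases all fillers. It cannot erase $m$, for then $W_0$ would begin with $c^N$. Thus $W_0=Q[r_k,m]$, which proves the first assertion of the claim.

It follows that, for $i<N$, the $\beta_\theta$'s preceded by exactly $i$ occurrences of $\gamma_\theta$ are those in $\widehat F_i$. By (A), the filler $z'$ therefore exists and occurs as often as $z$ in each of $F_0,\dots,F_{N-1}$. These numbers determine an inner filler, so $z'=z$. This accounts for all occurrences of $\beta_\theta$ and proves the claim.

We can now finish the proof. Let $h$ be of Type I, with active selector $y$. Put $\psi(\gamma_y)=c$ and $\psi(\beta_z)=h(z)$ for all plain $z$. By Claim 4, these variables occur in $\widehat Q$ in the same order as $y$ and the plain variables occur in $Q$. So $\psi(\widehat Q)=h(Q)$.

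Let $h$ be of Type II, with $r_k$ active. Put $\psi(\gamma_\theta)=c$ for one test $\theta$ with first component $r_k$. Put $\psi(\beta_{(r_k,z)})=h(z)$ for all inner fillers $z$, and $\psi(\beta_{x_j})=h(x_j)$ for $j=1,2$. The order inside each $\widehat F_i$ is immaterial, since the images there are powers of $b$. Claims 4 and 5 give $\psi(\widehat Q)=h(Q)$.

In both cases, (B) yields $h(\pi)\in L(\tau)$. ∎

## 5. Conclusions

Together with Theorem 3 of Bayeh et al. (2017), Theorem 1 shows that passing from four letters to three raises the complexity of finite distinguishability from polynomial time to $\Sigma^0_2$-completeness. Over three letters, the same jump separates constant-free patterns from patterns with four occurrences of constants. In particular, no recursively enumerable or co-recursively enumerable criterion characterises the finitely distinguishable ternary patterns.

Two questions arise from the construction: (i) whether fewer than four occurrences of constants suffice for undecidability, and (ii) whether the number of examples in a smallest finite teaching set has a computable bound, although their lengths do not.

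## Appendix A. Proof of Lemma 2

**The machine.** Build a nondeterministic two-counter machine that starts with empty counters. By repeated doubling it produces the counter values $(2^x,0)$ for an arbitrary $x$, in exactly one way for each $x$. It then runs Minsky's machine for $A_d$, and enters its final state if that machine halts. Its accepting computations correspond bijectively to the elements of $A_d$.

We may assume that the initial state is never re-entered, that the final state differs from it and has no successor, and that each step changes at most one counter, by one. Name the initial state 3, and name the other states by distinct primes greater than 13. Let $E$ be the largest state.

Encode counter values $(i,j)$ at time $s$ by $2^i3^j5^s$. For states $p,p'$, the step relation $(p,n)\vdash(p',n')$ is then given by a finite disjunction of conditions such as "$n'=10n$", "$2n'=5n$" and "$n$ is odd and $n'=5n$". We use these conditions to define it for all $n\ge1$. It is Presburger-definable and implies $n<n'\le15n$.

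Let $V$ consist of the strings whose sequence of run lengths is

$$1,\ 5,\ p_0,\ 13^{(n_0)},\ p_1,\ 13^{(n_1)},\ \dots,\ p_s,\ 13^{(n_s)},\ 7,\ 11,\ 1. \tag{4}$$

Here $13^{(n)}$ denotes $n$ entries equal to 13. We require that $(p_0,n_0)=(3,1)$, that $(p_i,n_i)\vdash(p_{i+1},n_{i+1})$ for $i<s$, and that $p_s$ is final. Statement (1) of the lemma is immediate.

**Faults.** A *context* is a sequence of consecutive inner runs whose lengths appear in the left column below. A *fault* is a context followed immediately by an inner run whose length is not permitted.

| Context | Permitted next length |
|---|---|
| $5$ | $3$ |
| $3$ | $13$ |
| $3,13$ | any non-initial state |
| $p,13^{(n)},p',13^{(n')}$, with states $p,p'$ and $n\ge1$, $n'\ge0$ | $13$, if $n'<15n$; any non-initial state, if $(p,n)\vdash(p',n')$; $7$, if $(p,n)\vdash(p',n')$ and $p'$ is final |
| $7$ | $11$ |
| $11$ | none |

Strings in $V$ have no fault. Conversely, suppose that the run lengths of a fault-free string begin with $1,5$ and end with $11,1$. Reading its inner runs from left to right shows that it belongs to $V$.

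**The rules.** Below, $v,w$ and the $u_i$ are variables.

- The prefix rules are $v^2w^3c$, $\ vcv^jc$ for $1\le j\le4$, and $vcv^6$.
- The suffix rules are $cv^2w^3$, $\ cv^jcv$ for $1\le j\le10$, and $v^{12}cv$.
- The inner rules are $cc$ and the following *fault rules*.

Put $\eta_j=v^jc$ for $0\le j\le E$, and put $\eta_{E+1}=v^{E+1}$. The value $E+1$ stands for every length above $E$. For each of the five fixed contexts $\ell_1,\dots,\ell_i$ and each $j\le E+1$ that it does not permit, take the rule $c\,\eta_{\ell_1}\cdots\eta_{\ell_i}\eta_j$.

For the remaining context, fix $p,p'$ and $j\le E+1$. The pairs $(n,n')$ for which $j$ is not permitted form a Presburger-definable set, and hence effectively a finite union of linear sets. Split each coefficient according to its residue modulo 3 and according to whether it is below 3. This writes the set as a finite union of sets

$$\Bigl\{(o,o')+\sum_i3\alpha_i(k_i,k_i'):\ \text{all }\alpha_i\ge1\Bigr\},\qquad (k_i,k_i')\ne(0,0).$$

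For each such set take the rule

$$c\ \eta_p\ \eta_{13}^{\,o}\prod_i(u_ic)^{3k_i}\ \ \eta_{p'}\ \eta_{13}^{\,o'}\prod_i(u_ic)^{3k_i'}\ \ \eta_j .$$

Every fault yields a violation of a fault rule, by $v\mapsto b$ and $u_ic\mapsto(b^{13}c)^{\alpha_i}$. If the last run of the fault is longer than $E$, only its first $E+1$ letters are used. Statement (3) is clear from the list of rules.

*Proof of (2).* Let $W\in V$. The substring $cb^5c$ occurs only once. So a nonempty prefix $u$ that occurs at least twice in $W$ is $b$, or $bcb^i$ with $i\le5$.

The string $W$ does not begin with $bb$. If it began with $(bcb^i)^2$, then $i=4$ and run 2 would have length at least 4, whereas its length is 3. Further, $b^{E+1}$ does not occur in $W$. Neither does $(bcb^i)^3$, which contains two consecutive inner runs of the same length $i+1\le6$.

Likewise, a nonempty suffix that occurs at least twice is $b$, or $b^icb$ with $i\le11$. The string $W$ does not end with $bb$. A suffix $(b^icb)^2$ would need $i=10$ and a run of length at least 10 where (4) has 7.

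*Proof of (4).* Let $W\in V$, and suppose that a substitution $h$ witnesses a violation.

Consider first a prefix rule. For $v^2w^3c$, statement (2) forces $v$ and $w$ to be erased, so that $W$ begins with $c$, which is false. Every other prefix rule begins with $vcv$. Then $h(v)$ is a nonempty prefix that is followed by $c$ and occurs twice, so it is $b$ or $bcb^5$. The value $b$ gives run 1 a length other than 5. The value $bcb^5$ gives run 2 the length 1 instead of 3. Suffix rules are excluded symmetrically, with 11 and 7 in place of 5 and 3.

The substring $cc$ does not occur in $W$. It remains to consider a fault rule. Such a rule begins with $cv^\ell c$ for an odd prime $\ell$, so $h(v)\ne\varepsilon$.

Suppose that $h(v)$ contains $c$, and let its first and last runs have lengths $i$ and $j$. Then $W$ has runs of lengths $i$, $j$ and $i+j$. This is impossible, since all lengths in (4) are odd. So $h(v)$ is a power of $b$. All inner runs of $W$ have prime length, and therefore $h(v)=b$.

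For each $u_i$ in the rule, $c\,(h(u_i)c)^3$ occurs in $W$. So $h(u_i)c$ describes a nonempty sequence of inner run lengths that occurs three times in succession. If this sequence contained an entry other than 13, some sequence $\ell,13^{(n)},\ell'$ with $\ell,\ell'\ne13$ would occur twice among the inner runs. This is impossible: the $n_i$ strictly increase, and the two sequences with $n=0$ are $5,3$ and $7,11$.

Hence $h(u_i)c=(b^{13}c)^{\alpha_i}$ with $\alpha_i\ge1$. The violation now exhibits a fault or a run longer than $E$, and $W$ has neither.

*Proof of (5).* Let $W\notin V$ be long and free of $b^B$, so that it has many runs. If its run lengths do not begin with $1,5$, then a prefix rule or $cc$ is violated within its first $B+8$ letters. If they do not end with $11,1$, then a suffix rule or $cc$ is violated within its last $B+14$ letters. In either case we are done.

Otherwise $W$ has a fault. Choose one that ends first, and let $W=W'UW''$ be the resulting violation. For the five fixed contexts, $|U|$ is bounded in terms of $E$. For the remaining context, the absence of an earlier fault gives $n'\le15n$. It also shows that either $n=1$, or $n$ is at most 15 times the number of entries in the preceding block of 13's, and that block has at most $|W'|$ entries.

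Thus $|U|\le C(|W'|+1)$ for a constant $C$ that depends only on $E$. It follows that $\max(|W'|,|W''|)\ge\Lambda$ once $W$ is long enough. ∎

## Appendix B. Proof of Lemma 5

The string $\tau(\varepsilon)$ is the unique shortest member of $L(\tau)$. So closeness gives $\tau(\varepsilon)=aaab$, which is the stated form. The strings $caaab$, $acaab$, $aacab$ and $aaabc$ lie in $L(\pi)$, hence in $L(\tau)$, and they yield the four free variables. By Observation 3 and closeness,

$$[c^j]_k\notin L(\tau)\qquad(0\le j<N,\ k\in\{1,2\}). \tag{5}$$

In particular, $\tau_\Omega$ has no free variable. For a substitution $h$, let $h_c$ be obtained by deleting $a$ and $b$ from the images of all variables.

**Easy strings belong to $L(\tau)$.** The strings $aaac^kb$ with $k=3,4,5$ lie in $L(\pi)$, hence in $L(\tau)$. Concatenating the witnessing substitutions variable by variable gives $aaac^kb\in L(\tau)$ for all $k\notin\{1,2\}$. The four free variables then produce every easy string with such a $k$.

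Let $k\in\{1,2\}$. The blocks $D_1,D_2,D_3$ show that the three strings

$$acb\cdot aaac^kb,\qquad aa\cdot bca\cdot ac^kb,\qquad aaac^kb\cdot bca$$

lie in $L(\pi)$. So each is $h(\tau)$ for some $h$, and in each exactly one $a$ and one $b$ are produced by variables. We locate these two letters.

- In the first string, if the first $a$ were a constant of $\tau$, then $h_c(\tau)=[c]_k$, contrary to (5). So $h(\tau_1)=acb$.
- In the second string, if a variable produced one of the first two $a$'s, then again $h_c(\tau)=[c]_k$. If a variable produced the fourth $a$, then $\tau_\Omega$ would have a free variable. So $h(\tau_2)=bca$.
- In the third string, $\tau_\Omega$ cannot produce the extra $b$, since it has no free variable. So $h(\tau_3)=bca$.

In each case the extra $a$ and $b$ lie in images of free variables, and so they can be replaced by arbitrary strings. The other three blocks among $\tau_1,\tau_Q,\tau_2,\tau_3$ are erased, and their free variables can be set arbitrarily. This produces all remaining easy strings.

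**Other strings in $L(\tau)$.** Suppose that $w=h(\tau)$ is not easy. Take the first two $a$'s of $w$, the first $b$ after the third $a$, and the last $a$ before that $b$. They give a factorisation $w=w_1aw'aw_2ac^kbw_3$ in which $w_1$ and $w'$ contain no $a$.

As $w$ is not easy, $k\in\{1,2\}$, the string $w_1w_2w_3$ contains no $c$, and $w_3$ does not contain $ab$. Hence $w_1\in b^*$ and $w_3\in b^*a^*$.

Suppose that $w'$ contains no $c$. The string $a\,h(\tau_\Omega)\,b$ contains a substring $ac^{k'}b$, and $k'\ne0$ because $w$ is not easy. This substring then contains all $c$'s of $w$. So $h_c(\tau)=[\varepsilon]_k$, contrary to (5).

Thus $w'$ contains a $c$. If $w_2$ contained an $a$, a factorisation starting from the second $a$ of $w$ would show that $w$ is easy. Hence $w_2\in b^*$, and $w$ is a core string with $W=w'$. Finally, $h_c(\tau)=[c^{|W|_c}]_k$, and (5) gives $|W|_c\ge N$. ∎

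## Appendix C. Proof of Lemma 7

Put $B_0=2(N+1)P^2$ and $B=NPB_0$. Let $|W|_c\ge N$, and let $n_0,\dots,n_{N-1}$ be the lengths of the first $N$ runs of $W$.

*Case (i): $W$ contains $b^B$.* We define a substitution of Type II with $r_k\mapsto c$.

Suppose first that all $n_i$ are below $B_0$. Then $b^B$ occurs after the $N$-th $c$. Map $z_{iN}$ to $b^{n_i}$ for each $i<N$. The image of $F_N$ is a power of $b$ shorter than $b^B$, so $x_1$ and $x_2$ can supply the rest of $W$.

Otherwise the largest of these lengths, say $n_j$, is at least $B_0$. For $i\ne j$ write $n_i=P\alpha_i+\delta_i$ with $0\le\delta_i<P$. Map $z_{ji}$ to $b^{\alpha_i}$ and $z_{ij}$ to $b^{\delta_i}$. This gives each $F_i$ with $i\ne j$, $i<N$, the image $b^{n_i}$. It contributes to $F_j$ at most

$$Nn_j/P+NP^2\le n_j/2+NP^2\le n_j-P^2$$

letters. Every integer at least $P^2$ is a nonnegative integer combination of $P$ and $P+1$. So $z_j$ and $z_{jj}$ can supply the remainder of run $j$. Map $x_1$ to the part of $W$ after its $N$-th $c$.

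*Case (ii): $W$ does not contain $b^B$.* There are only finitely many strings $cb^{\ell_1}c\cdots b^{\ell_{12}}c$ with all $\ell_j<B$. So there is a number $\Lambda\ge1$ such that every string over $\{b,c\}$ of length at least $\Lambda$ without $b^B$ contains $2t$ disjoint copies of one of them. For any selector $y$, such a string is an image of

$$x_3S_1x_4\cdots S_{2t}x_{2t+3} \tag{6}$$

under a substitution with $y\mapsto c$, the other selectors erased, and $f_{j,i}\mapsto b^{\ell_j}$.

If $k=2$ and $|W|\ge\Lambda$, apply this to $W$ with $y=y_*$.

Let $k=1$. Since $V$ is finite, every sufficiently long $W$ lies outside $V$. By Lemma 2(5), it has a violation $W=W'UW''$ with $|W''|\ge\Lambda$ or $|W'|\ge\Lambda$.

- If $|W''|\ge\Lambda$, produce $U$ by the copy of the violated rule in $\mathit{Pre}$ or $\mathit{In}'$. Produce $W'$ by $x_2$, and produce $W''$ by (6) with the selector of that copy.
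- If $|W'|\ge\Lambda$, produce $U$ by the copy in $\mathit{In}''$ or $\mathit{Suf}$. Produce $W'$ by (6) with the selector of that copy, and produce $W''$ by $x_{2t+4}$.

Each of these substitutions is of Type I and maps $\pi$ to $[W]_k$. ∎
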